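\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=30mm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Po}{\mathtt{P}}

\begin{document}

\title{When Does an Intersection of Balls Become Covered\\ by a Union of Balls in Fixed Dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Runge gave an exact test, based on vertex enumeration, for the inclusion of an intersection of balls in a union of balls. We study the sequential form of this test: balls are added to either family, never removed, and an answer is due after each addition. In every fixed dimension $n\ge2$, on a real RAM, we answer all $m$ questions deterministically in total time $m^{\lceil n/2\rceil+o(1)}$. This is the exponent of a single vertex enumeration. For even $n$ it saves a factor $m^{1-o(1)}$ over the worst case of incremental constructions, and in the plane the amortized cost of a ball is $m^{o(1)}$. We then reduce the cost of redundant balls. If the input is fixed in advance and $h$ of the balls suffice to describe the uncovered set whenever an answer is due, a Las Vegas algorithm takes expected time $(m+h^{\lceil n/2\rceil})\,m^{o(1)}$ without knowing $h$. This bound applies in particular to the original single test. Finally, in dimension four the exponent $2$ cannot be lowered, even for a single test, unless arithmetic progressions of every fixed length can be detected in truly subquadratic time.
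\end{abstract}

\noindent Keywords: ball covering problem, online algorithm, shallow cutting, vertex enumeration, iterative reweighting, conditional lower bound.

\medskip
\noindent MS classification: 68U05, 52C17, 90C26, 68W27.

\section{Introduction}

\subsection{Problem description}

Let $\Lambda=\{B_1,\dots,B_p\}$ be a family of open balls and $V=\{\mb B_1,\dots,\mb B_q\}$ a family of closed balls in $\R^n$. We write
\[
\I=\bigcap_{i=1}^pB_i,\qquad \U=\bigcup_{j=1}^q\mb B_j,\qquad X=\I\setminus\U,\qquad m=p+q,\qquad k=\lceil n/2\rceil .
\]
A \emph{covering test} must either state that $\I\subset\U$ or return a point of the open set $X$, called a \emph{witness}. In the \emph{sequential problem} the balls arrive one at a time, starting with $B_1$, and each joins $\Lambda$ or $V$. A test is due after every arrival, before the next ball is known. The final value of $m$ is not announced.

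Runge \cite[Theorem 2.1]{Runge} attaches a polyhedron of $\R^n$ to each sphere $\partial\mb B_j$ and compares the radius with the least and greatest distances from the center to this polyhedron. The greatest distance is found by listing vertices, and there can be order $m^{\lfloor n/2\rfloor}$ of them for each sphere. The sequential variant \cite[Appendix A]{Runge} uses one such polyhedron per arrival. It also requires a point in every connected component of $X$.

A single test can be done in time $O(m\log m+m^k)$ by constructing one polyhedron in $\R^{n+1}$ \cite{Aur87,Chazelle}. Keeping this polyhedron up to date, however, can create order $m^{\lfloor n/2\rfloor+1}$ vertices over $m$ arrivals. For even $n$ this is $m^{k+1}$, and in the plane it is $m^2$. Moreover, even the single test can spend time $m^k$ on balls that have no effect on $X$. We remove both sources of cost.

Throughout, $n\ge2$ is fixed and constants may depend on it. We use the real RAM with square roots, and the balls need not be in general position. We write $\log$ for the binary logarithm. The notation $O^*(\cdot)$ hides a factor
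\[
(\log m)^{O(1)}\quad\text{if } n\ge3,\qquad\qquad 2^{O(\sqrt{\log m})}\quad\text{if } n=2 .
\]

\subsection{Proposed solution}

Since $X$ only shrinks, a region found free of witnesses stays so. We explore a hierarchy of simplices depth first, pause at the first witness, and resume from there when a ball arrives. A new ball may cross every simplex of the hierarchy, so each level must be rebuilt from time to time, and this wastes part of the work done. But only one simplex per level is active at any moment. An arrival therefore counts towards only one rebuilding per level, and the losses at the different levels add up instead of multiplying. The whole sequence costs $O^*(m^k)$ (Theorem \ref{thm:seq}).

This algorithm is deterministic, so the next ball may be chosen after seeing the current witness. We use this freedom to feed it only a random selection of the balls that exclude its witnesses. The expected cost drops to $O^*(m+h^k)$, where $h$ is the least number of balls needed to describe $X$ at the times when an answer is due (Theorem \ref{thm:h}). For a single test with $\I\subset\U$, the number $h$ is the size of a smallest subfamily for which the inclusion still holds. Table \ref{tab} summarizes the gains.

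\begin{table}[ht]
\centering
\caption{Worst-case total cost for $m$ balls, with $k=\lceil n/2\rceil$}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}\hline
Problem & Vertices created by enumeration & Time in this paper\\ \hline
sequential, $n=2$ & $m^2$ & $m\,2^{O(\sqrt{\log m})}$\\
sequential, even $n\ge4$ & $m^{k+1}$ & $m^k(\log m)^{O(1)}$\\
single test, $n\ge3$ & $m^k$, even for $h\le n+2$ & $(m+h^k)(\log m)^{O(1)}$ expected\\ \hline
\end{tabular}
\end{table}

These gains have two limits. For odd $n$, incremental construction already has exponent $k$, and there Theorem \ref{thm:seq} improves only the memory. Also, we do not lower the exponent of a single test when $h$ is close to $m$. For $n=4$ we show that doing so would refute a current hardness hypothesis (Theorem \ref{thm:lower}).

\subsection{Outline}

Section \ref{sec:seq} builds the sequential test. Section \ref{sec:h} treats redundant balls and returns to the single test. Section \ref{sec:lower} proves the conditional lower bound in dimension four.

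\subsection{Motivation}

The sequential problem is the one met in pruned dynamic programming for multidimensional changepoint detection \cite{Runge}. Each candidate changepoint owns a set $\I\setminus\U$. Its family $V$ is fixed when the candidate is created, its family $\Lambda$ gains one ball per observation, and the candidate may be discarded once the set is empty. The pruning rules of \cite{PRR} replace this set by simpler supersets. Our results bound the cost of following one such set exactly.

The same problem arises in constraint generation, where the next ball is chosen to exclude the current witness. Binary search over the prefixes of the sequence is then unavailable, because the sequence depends on the answers. Section \ref{sec:h} is an example.

\subsection{Bibliographical review}

The representation of balls by half-spaces is classical; see Aurenhammer \cite{Aur87,Aur88}. Petkovi\'c, Pokrajac and Latecki \cite{PPL} relate the covering of a sphere by caps to quadratic programming and prove NP-hardness in variable dimension. Further complexity results in variable dimension are in \cite{KKW,XYW}.

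Incremental construction of polytopes is worst-case optimal in even dimension \cite{Seidel}, which corresponds to odd $n$. For a random insertion order it is optimal in expectation in every dimension \cite{CS}. We know of no earlier bound $m^{n/2+o(1)}$ for the sequential problem with even $n$ and arbitrary order. In the plane, the union of unit discs can be updated in time nearly proportional to the number of changes \cite{ACHM}, but this number can be linear for each insertion. Chan maintains the largest empty circle in time about $m^{7/8}$ per update when deletion times are known, and about $m^{11/12}$ in general \cite{Chan03,Chan20}. Those structures maintain an optimal value and allow deletions, which we do not.

Our geometric tool is Matou\v sek's shallow cutting theorem \cite{Mat}. Periodic rebuilding of cuttings was used by Agarwal and Matou\v sek \cite{AM} for dynamic range reporting. There, a query can be answered separately on parts of the input. A covering test cannot be split in this way, and we use the paused search instead.

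The doubling of weights in Section \ref{sec:h} comes from Clarkson \cite{Clarkson} and Br\"onnimann and Goodrich \cite{BG}, and the random selection is in the style of online set cover \cite{AAABN}. Agarwal and Pan \cite{AP} combined reweighting with range reporting to cover finite point sets. Our contribution there is the supply of witnesses from a continuous region: solving a fresh test in each round would give $h^{k+1}$ in place of $h^k$. Output-sensitive hull algorithms \cite{Chan96} depend on the size of the lifted polyhedron, which is not bounded in terms of $h$.

Erickson \cite{Erickson} proved 3SUM-hardness of convex hull problems in $\R^5$. The 3SUM hypothesis has since been refuted \cite{AVW}. Fischer \cite{Fischer} recovered several planar lower bounds, including one for covering by strips, from the arithmetic progression hypothesis of \cite{Dudek}. Section \ref{sec:lower} follows his choice of hypothesis and simulates strips by balls of $\R^4$.

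\section{Equivalent search among simplices}\label{sec:seq}

\subsection{Linear constraints}

For $(x,u)\in\R^n\times\R$, put $f(x,u)=\|x\|^2-u$, and let $\Sigma$ be the paraboloid $f=0$. The lift of $x$ is $\hat x=(x,\|x\|^2)$, and $\hat X\subset\Sigma$ is the lift of $X$. To a ball with center $c$ and radius $R$ we attach the affine function
\[
g(x,u)=\pm\left(R^2-\|c\|^2+2c\cdot x-u\right),
\]
with sign $+$ for a ball of $\Lambda$ and sign $-$ for a ball of $V$. The ball \emph{rejects} $x$ if $g(\hat x)\le0$. Thus $X$ is the set of points rejected by no ball.

For a list $G$ of affine functions, let $\Po(G)$ be the open polyhedron on which they are all positive. If $G$ lists all the balls, then $\hat X=\Sigma\cap\Po(G)$.

\begin{lemma}\label{lem:thin}
If $\hat X$ lies in a finite union of hyperplanes, then $X=\emptyset$.
\end{lemma}

\begin{proof}
A nonzero affine function of $\hat x$ is a nonzero polynomial in $x$. A finite product of such polynomials cannot vanish on a nonempty open set.
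\end{proof}

The next statement is the minimum--maximum criterion of \cite[Proposition 2.1]{Runge}, transposed to $\Sigma$. We shall apply it only to polyhedra of bounded complexity.

\begin{proposition}\label{prop:leaf}
A nonempty bounded open convex polyhedron $K\subset\R^{n+1}$ meets $\Sigma$ if and only if $\min_{\overline K}f<0<\max_{\overline K}f$. If $K$ is given by $O(1)$ inequalities, we can decide this in constant time, and find a point of $K\cap\Sigma$ when there is one.
\end{proposition}

\begin{proof}
From a point of $K\cap\Sigma$, small changes of $u$ give both signs of $f$ in $K$. Conversely, let $z^-,z^+\in\overline K$ satisfy $f(z^-)<0<f(z^+)$. Move both points slightly towards a point of $K$, keeping the signs. The segment between the new points lies in $K$ and contains a zero of $f$.

With $O(1)$ inequalities, the minimum is a convex quadratic program of constant size, and the maximum is attained at one of $O(1)$ vertices. On each of the three segments used above, $f$ has degree at most two, so the required points are found by solving quadratic equations.
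\end{proof}

\begin{remark}
For $n=2k$, maintaining all vertices of $\Po(G)$ can take time $\Omega(m^{k+1})$. Start from the product of $k$ polygons, each with $s$ sides, and the half-line $z>0$. Then add the constraints $z>j/s$ for $j=1,\dots,s$. Each of them creates $s^k$ vertices, and $m=O(s)$. To obtain balls, apply a generic affine map sending the part $z\le1$ into $\{f<0\}$. All the hyperplanes then come from spheres. The set $X$ is never empty, because $f\to+\infty$ along the half-line.
\end{remark}

\subsection{Cutting the polyhedron}

We use the shallow cutting theorem \cite{Mat} for a single cell. It states that, for fixed $d$, there is $\alpha>0$ with the following property. Given $N$ hyperplanes in $\R^d$ and $1\le r\le N^\alpha$, a given cell of their arrangement can be covered by $O(r^{\lfloor d/2\rfloor})$ possibly unbounded simplices, each with interior met by at most $N/r$ of the hyperplanes. The simplices are computed deterministically in time $O(N\log(2r))$.

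Degenerate inputs are handled by symbolic perturbation: a hyperplane that crosses the interior of a limit simplex also crosses it before the limit. We may decrease $\alpha$, and we assume $\alpha\le1/(k+1)$.

\begin{lemma}\label{lem:cut}
There is a constant $C\ge1$ with the following property. Given an open simplex $\Delta\subset\R^{n+1}$, a list $G$ of at most $N$ functions of balls, and $1\le r\le N^\alpha$, we can compute at most $Cr^k$ open simplices contained in $\Delta$ such that:
\begin{enumerate}
\item[(a)] their closures cover $\Delta\cap\Po(G)$;
\item[(b)] on each of them, all but at most $N/r$ functions of $G$ are everywhere positive.
\end{enumerate}
This takes time $O(Nr^k)$ and memory $O(N\log(2N))$.
\end{lemma}

\begin{proof}
Linear programming \cite{Megiddo} finds a point of $\Po(G)$ in time $O(N)$, or shows that this set is empty, in which case we return nothing. Pad $G$ to length $N$ with redundant constraints and apply the theorem to the cell $\Po(G)$. Here $\lfloor(n+1)/2\rfloor=k$.

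Intersect each simplex with $\overline\Delta$, split the result into $O(1)$ simplices, and keep the interiors of those of full dimension. Their closures still cover the open set $\Delta\cap\Po(G)$. Finally, discard every simplex on which some function of $G$ is everywhere negative; its closure misses $\Po(G)$. On a remaining simplex, every function that does not vanish is positive.
\end{proof}

We now fix the sizes used at the successive levels. Let $M$ be a power of two with $M^\alpha\ge4$; it will bound the number of balls. Put $N_0=M$. As long as $N_j^\alpha\ge4$, let $r_j$ be the largest power of two not exceeding $\min(\beta_j,N_j^\alpha)$, where
\[
\beta_j=2^{2+\lceil\sqrt{\log M}\rceil}\quad\text{if }k=1,\qquad\qquad \beta_j=4M/N_j\quad\text{if }k\ge2,
\]
and put $N_{j+1}=2N_j/r_j$. Let $L$ be the first index with $N_L^\alpha<4$. Then $r_j\ge4$, the number $N_{j+1}/2$ is an integer, and $N_L=O(1)$. Define
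\[
W=M\max_{j<L}\,r_jN_j^{k-1}.
\]

\begin{lemma}\label{lem:sizes}
If $k=1$, then $L=O(\sqrt{\log M})$ and $W\le M\,2^{O(\sqrt{\log M})}$. If $k\ge2$, then $L=O(\log\log M)$ and $W\le4M^k$.
\end{lemma}

\begin{proof}
The bounds on $W$ follow from $r_j\le\beta_j$ and $N_j\le M$.

If $\beta_j>N_j^\alpha$, then $N_j/N_{j+1}\ge\max(2,N_j^\alpha/4)\ge N_j^{\alpha/3}$. Such a step multiplies $\log N_j$ by at most $1-\alpha/3$, so there are $O(\log\log M)$ of them. In every other step $r_j=\beta_j$. For $k=1$, such a step lowers $\log N_j$ by at least $\sqrt{\log M}$. For $k\ge2$ it gives $M/N_{j+1}=2(M/N_j)^2$, which can happen only $O(\log\log M)$ times.
\end{proof}

\subsection{Sequential decision}

The algorithm stores nested open simplices $\Delta_0\supset\dots\supset\Delta_L$ and a list $G_j$ of functions for each $\Delta_j$. For $j<L$ it also stores a stack $Q_j$ of simplices in $\Delta_j$ that remain to be visited. The simplex $\Delta_0$ is chosen once, to contain the lift of $B_1$. All lists and stacks are initially empty.

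The operation \textsc{Cut}$(j)$ replaces $Q_j$ by the output of Lemma \ref{lem:cut} for $(\Delta_j,G_j,N_j,r_j)$ and empties all deeper stacks. Algorithm \ref{alg:seq} processes the $t$-th ball, for $t\le M$. Once it has answered ``covered'', we repeat that answer without further work.

\begin{algorithm}[ht]
\caption{Sequential covering test}\label{alg:seq}
\begin{algorithmic}[1]
\STATE {\bf procedure} \textsc{Insert}($g$), where $g$ is the function of the $t$-th ball
\STATE $i\gets$ the least $j<L$ such that $N_{j+1}/2$ divides $t-1$, or $L$ if there is none
\STATE append $g$ to $G_0,\dots,G_i$
\STATE {\bf if} $i<L$ {\bf then} \textsc{Cut}$(i)$ \hfill $\triangleright$ scheduled rebuilding
\WHILE{$i\ge0$}
  \IF{$i=L$}
    \STATE {\bf if} $\Sigma\cap\Delta_L\cap\Po(G_L)$ contains a point $\hat x$ {\bf then return} $x$
    \STATE $i\gets i-1$
  \ELSIF{$Q_i$ is empty}
    \STATE $i\gets i-1$
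  \ELSE
    \STATE pop a simplex from $Q_i$ and call it $\Delta_{i+1}$
    \STATE $G_{i+1}\gets$ the functions of $G_i$ that are not everywhere positive on $\Delta_{i+1}$
    \STATE $i\gets i+1$; {\bf if} $i<L$ {\bf then} \textsc{Cut}$(i)$
  \ENDIF
\ENDWHILE
\RETURN ``covered''
\end{algorithmic}
\end{algorithm}

The first call starts at $i=0$. A witness is returned only at $i=L$, so all levels are defined at the start of any later call. We call a simplex \emph{pending} if it lies in one of the stacks, or if it is $\Delta_L$ and $i=L$.

\begin{proposition}\label{prop:inv}
Whenever the loop condition is tested:
\begin{enumerate}
\item[(a)] for $j\le i$, every received function outside $G_j$ is positive on $\Delta_j$;
\item[(b)] for $j\le i$, we have $|G_j|\le N_j$;
\item[(c)] $\hat X$ lies in the union of the pending simplices and finitely many hyperplanes.
\end{enumerate}
Properties (a) and (b) also hold at each call of \textsc{Cut}.
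\end{proposition}

\begin{proof}
(a) The list $G_0$ contains every function. A function omitted when $G_{j+1}$ is formed is positive on $\Delta_{j+1}$, either by the selection rule or because it is positive on $\Delta_j$. Later functions are appended for as long as the list is in use.

(b) We have $|G_0|\le M$. Consider the call \textsc{Cut}$(j)$ that produced $\Delta_{j+1}$. Among the functions received by then, at most $N_j/r_j=N_{j+1}/2$ can enter $G_{j+1}$. Within the next $N_{j+1}/2$ arrivals there is a scheduled rebuilding at some level at most $j$. It abandons all simplices produced by that call. Hence at most $N_{j+1}/2$ further functions enter $G_{j+1}$.

(c) Initially $\hat X\subset\Delta_0$, and arrivals only shrink $\hat X$. A call \textsc{Cut}$(j)$, together with the pop that may precede it, removes only pending simplices contained in $\Delta_j$. The closures of the new simplices cover $\Delta_j\cap\Po(G_j)$, which contains $\Delta_j\cap\hat X$, and their boundaries lie in finitely many hyperplanes. A simplex popped into level $L$ stays pending. The only other removal is that of $\Delta_L$ after it has been found disjoint from $\hat X$.
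\end{proof}

\begin{theorem}\label{thm:seq}
For fixed $n\ge2$, the sequential covering problem for $m$ balls can be solved deterministically in total time $O^*(m^{\lceil n/2\rceil})$ and memory $O(m\log m)$. Each ball may depend on the previous answers.
\end{theorem}

\begin{proof}
Suppose first that at most $M$ balls arrive. By Proposition \ref{prop:inv}(b), each use of Lemma \ref{lem:cut} is legitimate. Also $\Delta_L\cap\Po(G_L)$ has $O(1)$ inequalities, so we can check that it is nonempty and apply Proposition \ref{prop:leaf} in constant time. A returned point is a witness by Proposition \ref{prop:inv}(a). If the loop ends, nothing is pending, and $X=\emptyset$ by (c) and Lemma \ref{lem:thin}.

Let $s_j$ be the number of simplices that serve as $\Delta_j$ during the whole run, and let $b_j$ be the number of calls \textsc{Cut}$(j)$. Such a call either follows the choice of a new $\Delta_j$ or is scheduled. There are at most $2M/N_{j+1}=Mr_j/N_j$ scheduled calls at level $j$, whatever the value of $s_j$. Therefore
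\[
s_0=1,\qquad b_j\le s_j+Mr_j/N_j,\qquad s_{j+1}\le Cr_j^k\,b_j .
\]
Since $r_jN_{j+1}=2N_j$, this gives
\[
b_jN_j^k\le s_jN_j^k+W,\qquad s_{j+1}N_{j+1}^k\le2^kC\,b_jN_j^k .
\]
Put $D=2^{k+1}C$. As $s_0N_0^k=M^k\le W$, induction yields
\[
s_jN_j^k\le D^jW,\qquad b_jN_j^k\le2D^jW .
\]

A call \textsc{Cut}$(j)$ costs $O(N_jr_j^k)$. This also pays for forming the lists of all the simplices that it produces. The total cost of level $j<L$ is thus
\[
O\bigl(D^jW\,r_j^k\,N_j^{1-k}\bigr).
\]
For $k\ge2$ we have $r_j^k\le N_j$, so this is $O(D^jW)$. For $k=1$ it is $O(D^jW\beta_j)$. The tests at level $L$ cost $O(s_L+M)$, and the remaining operations cost $O(ML+\sum_js_j)$. By Lemma \ref{lem:sizes}, the sum is $M^k(\log M)^{O(1)}$ for $k\ge2$ and $M2^{O(\sqrt{\log M})}$ for $k=1$. The lists and stacks occupy $O(\sum_jN_j)=O(M)$ memory, and \textsc{Cut} uses $O(M\log M)$.

When the number of balls exceeds $M$, double $M$ and replay the sequence received so far. This changes the total cost by a constant factor.
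\end{proof}

\section{Simplifications}\label{sec:h}

\subsection{Redundant balls}

We now let the balls arrive in batches, with a test due after each batch. This includes the single test, the sequential problem, and the changepoint setting, in which $V$ arrives at once.

Call a subfamily \emph{sufficient} if, after every batch, each point outside the current set $X$ is rejected by a member of the subfamily that has already arrived. Let $h$ be the least size of a sufficient subfamily. The algorithm knows neither $h$ nor such a subfamily. In this section, the sequence of batches does not depend on our random choices.

Assume for now that there are at most $M$ balls, where $M\ge2$ is a power of two. Only \emph{selected} balls are passed to the algorithm of Theorem \ref{thm:seq}. We first select $B_1$ and obtain a witness $x$ for it. Algorithm \ref{alg:h} then processes each batch, until it answers ``covered''.

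\begin{algorithm}[ht]
\caption{Covering test with selected balls}\label{alg:h}
\begin{algorithmic}[1]
\STATE {\bf procedure} \textsc{NewBatch}
\STATE $\pi(b)\gets1/M$ for each ball $b$ of the batch
\STATE $\mathcal R\gets$ the balls of the batch that reject $x$
\WHILE{$\mathcal R\ne\emptyset$}
  \FOR{each $b\in\mathcal R$}
    \STATE with probability $\pi(b)$, select $b$ and insert it; otherwise double $\pi(b)$
  \ENDFOR
  \STATE {\bf if} the selected balls have no witness {\bf then return} ``covered''
  \STATE $x\gets$ the current witness for the selected balls
  \STATE $\mathcal R\gets$ all received balls that reject $x$
\ENDWHILE
\RETURN $x$
\end{algorithmic}
\end{algorithm}

At the start of a batch, no earlier ball rejects $x$. So $\mathcal R$ is always the set of all received balls that reject $x$, and a returned point lies in $X$. If the selected balls have no witness, then neither has the whole family. The answers are therefore always correct.

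We call an iteration of the while loop a \emph{round}, and a random decision on one ball a \emph{trial}.

\begin{lemma}\label{lem:rounds}
Each ball undergoes at most $1+\log M$ trials, and there are at most $h(1+\log M)$ rounds in total.
\end{lemma}

\begin{proof}
The successive probabilities for one ball are $1/M,2/M,\dots,1$. Once selected, the ball rejects no later witness and is never tried again. In each round $x\notin X$, so $\mathcal R$ contains a member of a fixed sufficient subfamily of size $h$.
\end{proof}

\begin{lemma}\label{lem:select}
With probability $1-O(M^{-k-1})$, only $O(h\log^2M)$ balls are selected.
\end{lemma}

\begin{proof}
For $y\in\R^n$, let $E(y)$ be the set of balls of the entire sequence that reject $y$. An arrangement of $M$ hyperplanes in $\R^{n+1}$ has $O(M^{n+1})$ faces, so there are $O(M^{n+1})$ distinct sets $E(y)$. They do not depend on the trials. Put $\lambda=(n+k+2)\ln M$.

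Fix one such set $E$. Let $Z_E$ be the sum of the probabilities used so far in trials on balls of $E$. Consider the process equal to $e^{Z_E}$ while all these trials have failed, and equal to $0$ afterwards. It starts at $1$, and it is a nonnegative supermartingale because $(1-\pi)e^\pi\le1$. It therefore reaches $e^\lambda$ with probability at most $e^{-\lambda}$. By a union bound, with probability $1-O(M^{-k-1})$, at all times and for all $E$,
\begin{equation}\label{eq:light}Z_E<\lambda\quad\text{if no ball of $E$ has been selected.}
\end{equation}

Assume \eqref{eq:light}. At the start of a round, no ball of $E(x)$ has been selected, and $\mathcal R\subset E(x)$. For an unselected ball, $\pi(b)$ equals $1/M$ plus the sum of its earlier probabilities. Hence
\[
\sum_{b\in\mathcal R}\pi(b)\le1+Z_{E(x)}\le1+\lambda .
\]
By Lemma \ref{lem:rounds}, the sum $Z$ of the probabilities of all trials is then at most $T=(1+\lambda)h(1+\log M)$.

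Let $Y$ be the number of successful trials. Since $(1+\pi)e^{-\pi}\le1$, the process $2^Ye^{-Z}$ is also a supermartingale starting at $1$. Thus
\[
\Pr(Y\ge3T\text{ and }Z\le T)\le e^T8^{-T}\le e^{-\lambda}.
\]
As $T=O(h\log^2M)$, the lemma follows.
\end{proof}

To compute $\mathcal R$ we use half-space range reporting. A set of $M$ points in $\R^{n+1}$ can be preprocessed in expected time $O(M\log M)$ so that the $K$ points in a query half-space are reported in time $O(M^{1-1/k}(\log M)^{O(1)}+K)$. This is due to Matou\v sek \cite{Mat} for $n\ge3$; for $n=2$ see \cite{AC}. The logarithmic method \cite{BS} allows insertions, at the cost of one more logarithmic factor in the total preprocessing and in the first term of the query time.

\begin{theorem}\label{thm:h}
Fix $n\ge2$ and a sequence of batches containing $m$ balls in total, with a sufficient subfamily of size $h$. A Las Vegas algorithm that knows neither $m$ nor $h$ performs all the covering tests in expected total time $O^*(m+h^{\lceil n/2\rceil})$.
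\end{theorem}

\begin{proof}
Represent each ball by the point $(c,\|c\|^2-R^2)$, and keep one reporting structure for $\Lambda$ and one for $V$. In each, the balls that reject $x$ are the points of a closed half-space.

Line 3 of Algorithm \ref{alg:h} is a direct scan of the batch, so queries occur only at the ends of rounds. Every reported ball is tried in the next round. By Lemma \ref{lem:rounds}, the preprocessing, scans, queries and trials take expected time
\[
(M+hM^{1-1/k})(\log M)^{O(1)} .
\]
Moreover $hM^{1-1/k}\le\max(M,h^k)$, as one sees by comparing $h$ with $M^{1/k}$.

Theorem \ref{thm:seq} applies to the selected balls, although they depend on its own witnesses. In the event of Lemma \ref{lem:select} it takes time $O^*(h^k)$. Otherwise it takes time $O^*(M^k)$, which contributes $O^*(1)$ to the expectation.

Finally, whenever the number of received balls exceeds $M$, replace $M$ by the least power of two that is large enough, and restart with all received balls as one batch. The balls of the given sufficient subfamily remain sufficient after this merging. There are $O(\log m)$ restarts, each with $M\le2m$.
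\end{proof}

\subsection{The single test}

With one batch, $h$ is the least number of balls that define the same set $\I\setminus\U$. We obtain the following for the original problem of \cite{Runge}.

\begin{corollary}\label{cor:single}
For fixed $n\ge2$, the inclusion $\I\subset\U$ can be decided exactly in expected time $O^*(m+h^{\lceil n/2\rceil})$. This is $O^*(m)$ when $h\le m^{1/\lceil n/2\rceil}$. If the inclusion holds, the algorithm also returns a subfamily for which it holds. With probability $1-O(m^{-2})$, the size of this subfamily is within a factor $O(\log^2m)$ of the minimum.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:h}, return the selected balls, and use Lemma \ref{lem:select}.
\end{proof}

\begin{remark}
The parameter $h$ can be far smaller than the number of facets of the lifted polyhedron. Place a generic simplex in $\{f<0\}$, and inside it a generic polytope with $m-n-2$ facets and order $m^k$ vertices. All $m$ half-spaces come from balls, and their intersection is the inner polytope. Yet the facets of the simplex already reject every point, so $h\le n+2$.
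\end{remark}

\section{A conditional lower bound in dimension four}\label{sec:lower}

For fixed $\kappa\ge4$, the $\kappa$-AP hypothesis concerns the problem of deciding whether a set $A\subset\{1,\dots,N\}$ contains a $\kappa$-term arithmetic progression with nonzero difference. It states that no algorithm does this in time $O(N^{2-\delta})$ for any $\delta>0$; see \cite{Dudek} and \cite[Hypothesis 1.1]{Fischer}.

\begin{theorem}\label{thm:lower}
Fix $\kappa\ge4$. From $A\subset\{1,\dots,N\}$ we can build, in $O(N)$ operations, an instance in $\R^4$ with $p=1$ and $q=O(N)$ such that $X\ne\emptyset$ if and only if $A$ contains a $\kappa$-term progression with nonzero difference. All centers and squared radii are rational, with $O(\log N)$ bits.

Consequently, a covering test in $\R^4$ running in time $O(m^{2-\delta})$, with $\delta>0$, would refute the $\kappa$-AP hypothesis for every $\kappa\ge4$, in the same model of computation.
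\end{theorem}

\begin{proof}
Put $\eta=1/(30\kappa^2)$, $\epsilon=\eta/(8N^2)$ and $K=2\kappa N+1$. Let $B_1$ be the open ball of radius $2N$ about the origin. For $x\in\R^4$, write $y=(x_1,x_2)^T$ and
\[
Y(x)=\frac{\|x\|^2}{2}\begin{pmatrix}1&0\\0&1\end{pmatrix}
+\frac1\epsilon\begin{pmatrix}x_3&x_4\\x_4&-x_3\end{pmatrix},
\qquad S=Y(x)-yy^T .
\]
The trace of $S$ is $\sigma=x_3^2+x_4^2$.

We use $\kappa+2$ vectors $\xi\in\mathbb Z^2$, each with a set $A_\xi$ of integers:
\[
\begin{aligned}
A_{(1,j)}&=A\cup\{\pm K\}\qquad(0\le j<\kappa),\\
A_{(0,1)}&=\{1,\dots,N\}\cup\{\pm K\},\\
A_{(1,-1)}&=\{-N,\dots,N\}\cup\{\pm K\}.
\end{aligned}
\]
For each $\xi$ and each two consecutive elements $c<c'$ of $A_\xi$, impose
\begin{equation}\label{eq:strip}
\xi^TS\xi+(\xi\cdot y-c)(\xi\cdot y-c')+\eta>0 .
\end{equation}
The left side equals $\xi^TY(x)\xi-(c+c')\,\xi\cdot y+cc'+\eta$, whose quadratic part is $\frac12\|\xi\|^2\|x\|^2$. So \eqref{eq:strip} fails on a closed ball, at a single point, or nowhere. We put the balls in $V$. Omitting the other constraints does not change whether the open feasible set is empty. The claims on size and encoding are immediate.

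Suppose that $a,a+e,\dots,a+(\kappa-1)e$ belong to $A$, with $e\ge1$. Take
\[
x=\bigl(a,\ e,\ \epsilon(a^2-e^2)/2,\ \epsilon ae\bigr).
\]
Then $x\in B_1$, and $S$ is $\sigma/2$ times the identity. Since $\xi\cdot y\in A_\xi$ for every $\xi$, the first two terms of \eqref{eq:strip} are nonnegative. Hence $x\in X$.

Conversely, let $x\in B_1$ satisfy all the inequalities \eqref{eq:strip}. We have $|\xi\cdot y|\le K-1$, so we may choose consecutive elements with $c\le\xi\cdot y\le c'$. As $c'-c\ge1$,
\begin{equation}\label{eq:dist}
\xi^TS\xi+\eta>(\xi\cdot y-c)(c'-\xi\cdot y)\ge\tfrac12\operatorname{dist}(\xi\cdot y,A_\xi)\ge0 .
\end{equation}
For $\xi=(1,0),(0,1),(1,\pm1)$, this shows that $S_{11}$, $S_{22}$ and $\sigma\pm2S_{12}$ exceed $-\eta$. Every entry of $S$ therefore has absolute value at most $\sigma+\eta$. The entries of $Y(x)$ are then bounded by $\|y\|^2+\sigma+\eta\le5N^2$.

Since $x_3=\epsilon(Y_{11}-Y_{22})/2$ and $x_4=\epsilon Y_{12}$, we get $\sigma\le50\epsilon^2N^4\le\eta$. So the entries of $S$ are bounded by $2\eta$, and $\xi^TS\xi\le2\kappa^2\eta$ for all our vectors. Now \eqref{eq:dist} gives
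\[
\operatorname{dist}(\xi\cdot y,A_\xi)<6\kappa^2\eta=\tfrac15 .
\]
The nearest element is never $\pm K$. Thus $x_1+jx_2$ is within $1/5$ of some $a_j\in A$ for each $0\le j<\kappa$, and $x_2>4/5$. The integers $a_{j-1}-2a_j+a_{j+1}$ have absolute value less than $4/5$, so they vanish. Finally $a_1-a_0>x_2-2/5>0$, and the $a_j$ form the required progression.
\end{proof}

\section*{Conclusion}

In fixed dimension, the covering test can be repeated after every one of $m$ arrivals in total time $m^{\lceil n/2\rceil+o(1)}$, with no information on the connected components of $\I\setminus\U$. For inputs fixed in advance, the expected cost of the redundant balls is almost linear. Up to factors $m^{o(1)}$, the sequential bound is optimal in the plane. It is also optimal in dimension four if the $\kappa$-AP hypothesis holds, in our model, for some $\kappa$. The bounds are amortized and do not allow deletions, and the algorithms have not been implemented. We do not know whether the overhead in the plane can be made polylogarithmic.

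\end{document}
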